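# Sharp Approximation Bounds for Conic Programs with Extreme Ray Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the minimization of a linear function over the extreme rays of a pointed closed convex cone $K$, subject to $m\ge2$ linear inequalities with normals in the dual cone and nonnegative right-hand sides. For cones that admit a decomposition of Sturm–Zhang type, Tseng rounded the convex relaxation within the factor $\min\{m-1,\operatorname{rank}K\}$. Under the same hypotheses, we round within $\min\{m/2,\operatorname{rank}K\}$. We also bound the relaxation gap by $\min\{m/2,\lceil d/2\rceil,\operatorname{rank}K\}$, where $d$ is the dimension spanned by the normals. Over this class of cones, that bound is best possible for all values of the three parameters, and for each fixed $m\ge3$ it is NP-hard to approximate the optimal value within any constant factor below $m/2$. If $K$ has no faces of dimension $2,\dots,s$, the first two terms improve to $\max\{1,m/s\}$ and $\lceil d/s\rceil$.

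**Key words.** Conic relaxation, extreme rays, facial dimension, rank-one decomposition, approximation algorithm, hardness of approximation.

## 1 Introduction

Many nonconvex quadratic problems can be written as linear problems over the rank-1 positive semidefinite matrices. Since the work of Goemans and Williamson [10], a standard way to approximate them has been to drop the rank condition and round a solution of the resulting semidefinite program. Tseng [17] asked what survives of this method when the semidefinite cone is replaced by a general convex cone. We determine the exact worst-case loss in his setting.

Let $\mathcal H$ be a finite-dimensional real inner product space, and let $K\subseteq\mathcal H$ be a closed convex cone. We take $K$ to be pointed, since otherwise it has no extreme rays. Let $E\subseteq K$ be nonempty and closed under multiplication by nonnegative scalars. The main case is $E=\operatorname{extr}K$, the union of the extreme rays, but a general $E$ also covers the product sets treated in [17]. The problem is
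$$
v_{\rm ECP}:=\inf\{\langle b^0,x\rangle:\ \langle b^k,x\rangle\le h^k,\ k=1,\dots,m,\ \ x\in E\},\tag{1}
$$
where $h^k\ge0$. Its convex relaxation is
$$
v_{\rm CP}:=\inf\{\langle b^0,x\rangle:\ \langle b^k,x\rangle\le h^k,\ k=1,\dots,m,\ \ x\in K\}.\tag{2}
$$
We have $v_{\rm CP}\le v_{\rm ECP}\le0$, and we seek the smallest *factor* $r$ with $v_{\rm ECP}\le v_{\rm CP}/r$. We write $d:=\dim\operatorname{span}\{b^1,\dots,b^m\}$ and suppose that $d\ge1$.

Building on Sturm and Zhang [16] and Ye [20], Tseng [17, Theorem 2] obtained, for $m\ge2$, the factor
$$
\min\{m-1,\operatorname{rank}K\}.\tag{3}
$$
His hypotheses are Assumptions 1, 2(2) and 3 below, together with attainment in (2). General bounds on $\operatorname{rank}K$ are given in [1, 13]. For the semidefinite cone, the rank bound of Barvinok [3] and Pataki [15] gives a factor of about $\sqrt{2m}$ (see also [19]), and Nemirovski, Roos and Terlaky [14] obtained $O(\log m)$. Both results use the structure of that cone. We know of no improvement of (3) under Tseng's hypotheses alone.

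We replace $m-1$ by $m/2$ and prove that no further reduction is possible. In particular, no bound sublinear in $m$ follows from these hypotheses. Our second assumption has an integer parameter $s\ge1$.

**Assumption 1** *There is an integer $\operatorname{rank}K\ge1$ such that we can write each $x\in K$ as a sum of at most $\operatorname{rank}K$ elements of $E$.*

**Assumption 2($s$)** *Given $x\in K$ and vectors $c^1,\dots,c^{s-1}$ orthogonal to $x$, we can write $x$ as a finite sum of elements of $E$, each orthogonal to $c^1,\dots,c^{s-1}$.*

**Assumption 3** *For $k=1,\dots,m$, we have $\langle b^k,x\rangle\ge0$ for all $x\in K$.*

We call the sum in Assumption 2($s$) a *decomposition* and its terms *pieces*. Tseng assumes that each $x\in K$ with $\langle b,x\rangle\le0$ splits into pieces satisfying the same inequality. This implies Assumption 2(2), because nonpositive numbers with sum zero all vanish. The converse also holds: for $x\ne0$, take $c^1=b-(\langle b,x\rangle/\langle e,x\rangle)e$ with $e$ interior to the dual cone.

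For $x\in K$ and $w\in\mathcal H$, let
$$
V(x):=\{u:\ x\pm\epsilon u\in K\text{ for some }\epsilon>0\},\qquad \tau(x,w):=\sup\{\theta\ge0:\ x+\theta w\in K\}.
$$
Thus $V(x)$ is the linear span of the smallest face containing $x$. We use three standard facts.

- If $x=y+z$ with $y,z\in K$, then $y\in V(x)$.
- If $y\in K\cap V(x)$, then $V(y)\subseteq V(x)$.
- The step length $\tau(x,w)$ is finite if and only if $w\notin K$. If $w\in V(x)\setminus K$, then $V(x+\tau(x,w)w)$ omits $w$ and so is a proper subspace of $V(x)$.

The next assumption is used only to make certain existence statements constructive. Theorem 1 does not need it.

**Assumption 4** *We can compute a basis of $V(x)$ and the step length $\tau(x,w)$.*

The following lemma gives the geometric meaning of Assumption 2($s$). Its proof is the classical dimension count of [7, 15].

**Lemma 1** *The decompositions in Assumption 2($s$) exist if and only if*
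$$
x\in K,\quad\dim V(x)\le s\quad\Longrightarrow\quad x\in E.\tag{4}
$$
*When (4) and Assumption 4 hold, they can be constructed in $O((\dim\mathcal H)^2)$ steps.*

**Proof.** Suppose the decompositions exist, and let $x\ne0$ have $\dim V(x)\le s$. Choose $c^1,\dots,c^{s-1}$ to span the orthogonal complement of $x$ in $V(x)$. Every piece is then a nonnegative multiple of $x$, so $x\in E$.

Conversely, suppose (4) holds. Let $C:=\{c^1,\dots,c^{s-1}\}^\perp$ and $0\ne x\in K\cap C$. Start with $y=x$. While $\dim(V(y)\cap C)\ge2$, choose $w\in V(y)\cap C$ not parallel to $y$, with its sign chosen so that $w\notin K$, and replace $y$ by $y+\tau(y,w)w$. Each step lowers $\dim V(y)$.

We end with a nonzero $y\in K\cap C\cap V(x)$ such that $\dim(V(y)\cap C)\le1$. Hence $\dim V(y)\le s$ and $y\in E$. Subtract the piece $\tau(x,-y)y$ from $x$, which lowers $\dim V(x)$, and repeat until $x=0$. ■

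For $E=\operatorname{extr}K$, condition (4) says that $K$ has no face of dimension $2,\dots,s$.

In the next three results, $\bar x$ is any feasible solution of (2) with
$$
v:=\langle b^0,\bar x\rangle<0.
$$
If there is no such solution, then $x=0$ solves both (1) and (2).

The bound (3) comes from splitting an optimal solution into few pieces and keeping the best one. We instead seek a single piece on which no constraint carries more than a $1/s$ share of the total load. Constraints that reach this share are frozen, in the spirit of iterative rounding [4]. Once $s-1$ of them are frozen, the others cannot exceed it.

**Theorem 1** *Under Assumptions 2($s$) and 3, we can construct from $\bar x$, using at most $s$ decompositions, a feasible solution $x$ of (1) with*
$$
\langle b^0,x\rangle\le\min\{1,s/m\}\,v .
$$

**Proof.** Let $\gamma(x):=\langle b^0,x\rangle/v$ and $M:=\{k\ge1:\langle b^k,\bar x\rangle>0\}$. All points constructed below lie in the face $F:=K\cap V(\bar x)$. By Assumption 3, the constraint functions with $k\notin M$ vanish on $F$. If $M=\emptyset$, decompose $\bar x$, take a piece $y$ with $\gamma(y)>0$, and return $y/\gamma(y)$.

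Otherwise let $\mu:=|M|$, $q:=\min\{s,\mu\}$, and
$$
\beta_k(x):=\frac{\langle b^k,x\rangle}{\langle b^k,\bar x\rangle}\quad(k\in M),\qquad\sigma(x):=\sum_{k\in M}\beta_k(x).
$$
Call $x\in F$ *good* if $\gamma(x)>0$ and $\gamma(x)\ge\sigma(x)/\mu$. Call it *balanced* if $\beta_k(x)\le\sigma(x)/q$ for all $k\in M$. Both properties define convex sets, and $\bar x$ has both.

It suffices to find a good and balanced $y\in E$. Indeed, $x:=qy/(\mu\gamma(y))$ then has $\sigma(x)\le q$, so $\beta_k(x)\le1$ for all $k\in M$. Thus $x$ is feasible for (1), and $\gamma(x)=q/\mu\ge\min\{1,s/m\}$.

We maintain a good and balanced $z\in F$ and a set $I\subseteq M$, with $|I|\le q-1$, such that
$$
\beta_k(z)=\sigma(z)/q,\qquad k\in I.\tag{5}
$$
Initially $z=\bar x$ and $I=\emptyset$.

There are at most $s-1$ homogeneous equations in (5), so we can decompose $z$ into pieces that satisfy all of them. A piece with $\gamma\le0$ has $\gamma-\sigma/\mu\le0$. At least one piece has $\gamma>0$, and the values of $\gamma-\sigma/\mu$ on such pieces therefore have a nonnegative sum. Hence some piece $y$ is good. If $y$ is balanced, we stop.

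If $|I|=q-1$, then $\sum_{k\in M\setminus I}\beta_k(y)=\sigma(y)/q$. The terms are nonnegative, so $y$ is balanced.

Thus, if $y$ is not balanced, then $|I|<q-1$. Let $z'$ be the last balanced point on the segment from $z$ to $y$. It is good and satisfies (5). It also satisfies $\beta_k(z')=\sigma(z')/q$ for some $k$ with $\beta_k(y)>\sigma(y)/q$, and this $k$ is not in $I$. Replace $z$ by $z'$, add $k$ to $I$, and repeat. The procedure stops after at most $q$ decompositions. ■

When the constraints are linearly dependent, a second bound can be better. For polyhedral $K$, the existence of the point below can also be deduced from Dobbins's topological theorem [6] that each point of a $js$-dimensional polytope is the barycenter of $j$ points in its $s$-dimensional faces. Our argument is a finite procedure and applies to nonpolyhedral cones. It intersects the cone with a reflected copy of itself, an idea used for polytopes in [2].

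**Theorem 2** *Under Assumptions 2($s$) and 3, there is a feasible solution $x$ of (1) with*
$$
\langle b^0,x\rangle\le v/\lceil d/s\rceil .
$$
*Under Assumption 4, it can be constructed from $\bar x$ in $O((\dim\mathcal H)^2)$ steps.*

**Proof.** Start with $z=\bar x$. While $\dim V(z)>d$, choose a nonzero $w\in V(z)$ orthogonal to $b^1,\dots,b^m$. Choose its sign so that $\langle b^0,w\rangle\le0$, and so that $w\notin K$ if $\langle b^0,w\rangle=0$.

If $w\in K$, then some piece of a decomposition of $w$ has negative objective value and is orthogonal to $b^1,\dots,b^m$. A large multiple of that piece proves the theorem. Otherwise replace $z$ by $z+\tau(z,w)w$. We end with a feasible $z$ such that $\langle b^0,z\rangle\le v$ and $\dim V(z)\le d$.

We now prove the following claim by induction on $j$:

*If $z\in K$ and $\dim V(z)\le js$, then there is $x\in E$ with $z-x\in K$ and $\langle b^0,x\rangle=\langle b^0,z\rangle/j$.*

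The theorem follows with $j=\lceil d/s\rceil$, since $z-x\in K$ makes $x$ feasible by Assumption 3.

For $j=1$, take $x=z$ and use (4). For $j>1$, start with $y=z/j$. While there is a nonzero $w\in V(y)\cap V(z-y)$ orthogonal to $b^0$, replace $y$ by $y+\theta w$, where
$$
\theta:=\min\{\tau(y,w),\ \tau(z-y,-w)\}.
$$
This number is finite because $K$ is pointed. Each step preserves $\langle b^0,y\rangle$ and lowers $\dim V(y)+\dim V(z-y)$. At termination, these two subspaces of $V(z)$ intersect in dimension at most 1, so
$$
\dim V(y)+\dim V(z-y)\le js+1 .
$$

If $\dim V(y)\le s$, take $x=y$. Otherwise $\dim V(z-y)\le(j-1)s$ and $\langle b^0,z-y\rangle=(j-1)\langle b^0,z\rangle/j$. The induction hypothesis applied to $z-y$ then gives the required $x$.

There are at most $d$ levels of recursion, with at most $2d$ steps in each. ■

**Corollary 1** *Under Assumptions 1, 2($s$) and 3, we have $v_{\rm ECP}\le v_{\rm CP}/r$, where*
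$$
r=\min\big\{\max\{1,m/s\},\ \lceil d/s\rceil,\ \operatorname{rank}K\big\}.\tag{6}
$$
*In particular, under Tseng's hypotheses and for $m\ge2$, we may take $r=\min\{m/2,\lceil d/2\rceil,\operatorname{rank}K\}$.*

**Proof.** Split $\bar x$ as in Assumption 1. Every term is feasible, and one has objective value at most $v/\operatorname{rank}K$. Combine this with Theorems 1 and 2, and let $v$ tend to $v_{\rm CP}$. ■

Sections 2 and 3 apply these results to the cones studied in [17]. Section 4 proves the matching lower bounds and the hardness result. Section 5 allows some constraints that violate Assumption 3.

Below, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the vector of ones.

## 2 Semidefinite Cone

Suppose $K$ is the cone of positive semidefinite matrices of order $n$, either real symmetric or complex Hermitian. If $x\in K$ has rank $\rho$, then $\dim V(x)$ equals $\rho(\rho+1)/2$ in the real case and $\rho^2$ in the complex case. Assumption 4 amounts to eigenvalue computations.

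Let $E$ consist of the matrices in $K$ of rank at most $p$. Then (4) holds with
$$
s=p(p+3)/2\quad\text{(real case)},\qquad s=p(p+2)\quad\text{(complex case)}.\tag{7}
$$
For $p=1$, the corresponding decompositions are those of Sturm and Zhang [16] and of Huang and Zhang [12].

**Corollary 2** *Under Assumption 3, let $p\ge1$ and let $s$ be given by (7). From $\bar x$ we can construct a feasible matrix of rank at most $p$ with objective value at most $\min\{1,s/m\}v$. Consequently, the rank-1 problem admits the factor $p\max\{1,m/s\}$.*

**Proof.** Apply Lemma 1 and Theorem 1. For the second statement, split the resulting matrix into at most $p$ rank-1 terms and keep the best. ■

Taking the least $p$ with $s\ge m$ recovers the factor given by the rank bound of [3, 15] and its complex analogue. A smaller $p$ can do better:

| Case | $m$ | Rank bound | Corollary 2 |
|---|---|---|---|
| real | 3 | 2 | 3/2 |
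| real | 6 | 3 | 12/5 |
| real | 7 | 3 | 14/5 |
| complex | 4 | 2 | 4/3 |
| complex | 5 | 2 | 5/3 |

The factors $3/2$ and $4/3$ are attained, as shown in Section 3. The factor of [14] is $2\ln(2m\nu)$ with $\nu=\min\{m,\max_{k\ge1}\operatorname{rank}b^k\}$. It exceeds every entry of the table. For large $m$ it is smaller than the factor in Corollary 2, and we claim no improvement for this cone in that range.

## 3 Norm-Epigraph Cones

Suppose
$$
K=K_1\times\cdots\times K_J,\qquad E=\operatorname{bd}K_1\times\cdots\times\operatorname{bd}K_J,\tag{8}
$$
where $K_j\subseteq\mathbb R^{n_j}$ is the epigraph of a norm on $\mathbb R^{n_j-1}$, with the epigraph variable first, and $n_j\ge2$. For $p$-norms with $1<p<\infty$, this $E$ is the set denoted by $\operatorname{extr}K$ in [17]. When $J>1$, it is larger than the union of the extreme rays.

Tseng decomposes a point by taking a chord in each block, and obtains up to $2^J$ pieces. Coupling the same chords gives $J+1$ pieces.

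**Lemma 2** *If (8) holds, then Assumption 2($s$) holds for $s=\min_jn_j-1$, with at most $J+1$ pieces. Assumption 1 holds with $\operatorname{rank}K=2$.*

**Proof.** Let $x=(x^1,\dots,x^J)\in K$ be orthogonal to $c^1,\dots,c^{s-1}$. If $x^j$ is interior to $K_j$, choose a nonzero $w^j\in\mathbb R^{n_j}$ that has first entry zero and is orthogonal to the $j$th block of every $c^i$. This is possible because $n_j>s$. The line $x^j+\mathbb Rw^j$ meets $\operatorname{bd}K_j$ in two points $y^j,z^j$, and
$$
x^j=\lambda_jy^j+(1-\lambda_j)z^j
$$
for some $\lambda_j\in(0,1)$. If $x^j\in\operatorname{bd}K_j$, put $y^j=z^j=x^j$ and $\lambda_j=0$. These identities already express $x$ as a sum of two elements of $E$.

For $\theta\in[0,1]$, let $x(\theta)$ have $j$th block $y^j$ if $\theta<\lambda_j$, and $z^j$ otherwise. Each $x(\theta)$ lies in $E$ and is orthogonal to every $c^i$. The function $x(\theta)$ takes at most $J+1$ values, so $x=\int_0^1x(\theta)\,d\theta$ is the required decomposition. ■

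Under Assumption 3, we therefore obtain the factor
$$
\min\Big\{2,\ \max\Big\{1,\ \frac{m}{\min_jn_j-1}\Big\}\Big\}.
$$
For second-order cones, the rounding takes polynomially many arithmetic and square root operations for every $J$. In comparison, (3) equals 2 for all $m\ge3$. The exactness for $m\le s$ is a dimension count of a familiar kind; see [18] for related results on one second-order cone. The range $s<m<2s$ is where Theorem 1 gives more.

For $m=s+1$, the factor is attained by the second-order cone in $\mathbb R^{s+1}$. Let $u^1,\dots,u^{s+1}$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^s$. Put $b^k=(1,u^k)$, $h^k=1$ and $b^0=(-1,0)$. The point $(1,0)$ gives $v_{\rm CP}\le-1$.

The simplex has inradius $1/s$, so $\max_k\langle u^k,u\rangle\ge1/s$ for every unit vector $u$. A feasible point $\theta(1,u)$ thus has $\theta\le s/(s+1)$, and $v_{\rm ECP}\ge-s/(s+1)$. For $s=2$ and $s=3$, this cone is linearly isomorphic to the real and the complex $2\times2$ semidefinite cone, respectively.

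## 4 Rounded Polyhedral Cones

We now construct the worst cones for (6). They are obtained from a polyhedral cone by shaving off its faces of dimension at most $s$ with a curved surface.

Suppose $\mathcal H=L$ is a subspace of $\mathbb R^n$ with $\dim L>s$, and let $\epsilon>0$. For $S\subseteq\{1,\dots,n\}$, let $L_S:=\{x\in L:x_i=0\text{ for }i\in S\}$. Define
$$
f(x):=\min\Big\{\sum_{i\in S}x_i:\ \dim L_S\le s\Big\},\qquad g(x):=f(x)-\epsilon\|x\|,
$$
$$
K:=\{x\in L:\ x\ge0,\ g(x)\ge0\},\qquad E:=\operatorname{extr}K.\tag{9}
$$
We always count $0$ as an element of $\operatorname{extr}K$.

**Lemma 3** *The set $K$ in (9) is a pointed closed convex cone, and $\operatorname{extr}K=\{x\in K:g(x)=0\}$. Assumptions 2($s$) and 4 hold, with polynomially many arithmetic and square root operations.*

**Proof.** The function $g$ is continuous, concave and positively homogeneous, which gives the first statement. If $g(x)=0$ and $x=y+z$ with $y,z\in K$, then
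$$
\epsilon\|x\|=f(x)\ge f(y)+f(z)\ge\epsilon(\|y\|+\|z\|).
$$
Hence $y$ and $z$ are nonnegative multiples of $x$. So $x\in\operatorname{extr}K$ and $V(x)=\mathbb Rx$.

If $x\in K$ and $g(x)>0$, let $Z:=\{i:x_i=0\}$. Continuity of $g$ gives $V(x)=L_Z$. Since $f(x)>0$, we have $\dim L_Z>s$. Thus $x$ is not extreme, and (4) holds.

The minimal sets $S$ with $\dim L_S\le s$ are the sets of $\dim L-s$ coordinates that are linearly independent as functions on $L$. These are the bases of a matroid. For $x\ge0$, the greedy algorithm therefore finds a minimizing $S$ from the order of the entries of $x$. Along a line, this order changes $O(n^2)$ times. Hence $\tau(x,w)$ is found by solving $O(n^2)$ linear and quadratic equations. This proves Assumption 4, and Lemma 1 gives Assumption 2($s$). ■

Call a pair $(m,t)$ *admissible* if $m>s$, $t\in\{1,s\}$, and $t$ divides $m$. For such a pair, split $\{1,\dots,m\}$ into $t$ blocks of equal size. Let $W\subseteq\mathbb R^m$ consist of the vectors whose $t$ block sums are equal. Then $\dim W=m-t+1>s$.

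**Lemma 4** *If $w\in W$, $0\le w\le\mathbf 1$, and $I\subseteq\{1,\dots,m\}$ has $|I|\le s+t-1$, then*
$$
\mathbf 1^Tw\le s+t\sum_{k\notin I}w_k .
$$

**Proof.** For both $t=1$ and $t=s$, some block contains at most $s/t$ elements of $I$. Its sum is at most $s/t+\sum_{k\notin I}w_k$, and $\mathbf 1^Tw$ is $t$ times that sum. ■

**Theorem 3** *Fix integers $s\ge1$, $m\ge d\ge1$ and $R\ge1$, and let $r$ be given by (6) with $\operatorname{rank}K=R$. Suppose that $r$ is an integer or that $d=m$; for $s=2$, one of these always holds. Then, for every $\eta>0$, there is an instance with $E=\operatorname{extr}K$ that satisfies Assumptions 1, 2($s$), 3 and 4 and has the following properties:*

- *it has at most $m$ constraints, whose normals span at most $d$ dimensions;*
- *$\operatorname{rank}K\le R$;*
- *$v_{\rm CP}$ is negative and attained, and $v_{\rm ECP}\ge(1+\eta)\,v_{\rm CP}/r$.*

**Proof.** We first build an instance for each admissible pair $(m,t)$. Take (9) with $L=W$ and $\epsilon<1/\sqrt m$, and minimize $-\mathbf 1^Tx$ subject to $x_k\le1$ for $k=1,\dots,m$. Assumption 3 holds, and the normals span at most $m-t+1$ dimensions in $\mathcal H=W$. Since $f(\mathbf 1)\ge1$, we have $\mathbf 1\in K$ and $v_{\rm CP}=-m$.

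Let $x\in\operatorname{extr}K$ be feasible. By Lemma 3, there is $S$ with $\dim L_S\le s$ and $\sum_{k\in S}x_k=\epsilon\|x\|\le\epsilon\sqrt m$. Since $W$ has codimension $t-1$, the complement of $S$ has at most $s+t-1$ elements. Lemma 4 gives
$$
v_{\rm ECP}\ge-s-t\epsilon\sqrt m .\tag{10}
$$

Next we show that Assumption 1 holds with
$$
\operatorname{rank}K=\lceil(m-t+1)/s\rceil.\tag{11}
$$
It suffices to treat $x\in K$ with $g(x)>0$. Let $T>0$ be its common block sum. For each block, divide $[0,T]$ into consecutive intervals whose lengths are the entries of $x$ in that block. This uses $m-t$ cut points in all, counted with multiplicity. Sort these points and retain every $s$th one. The retained points divide $[0,T]$ into at most $\lceil(m-t+1)/s\rceil$ segments of positive length, each with at most $s-1$ cut points in its interior.

Let $z^j_k$ be the length of the overlap between segment $j$ and the interval belonging to $x_k$. Then $z^j\in W$, $z^j\ge0$ and $\sum_jz^j=x$. The vector $z^j$ has at most $t+s-1$ positive entries, with at least one in each block. The $t-1$ equations defining $W$ are independent on this support, so $f(z^j)=0$.

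Thus $g(z^j)<0<g(x)$, and there is $\lambda_j>0$ with $g(z^j+\lambda_jx)=0$. The identity
$$
x=\sum_j\frac{z^j+\lambda_jx}{1+\sum_i\lambda_i}
$$
and Lemma 3 prove (11).

Now return to the parameters of the theorem.

- If $r=1$, take $K=\mathbb R_+$ and minimize $-x$ subject to $x\le1$.
- If $r\ge2$ is an integer, use the pair $(sr,s)$. It has $sr\le m$ constraints, spanning at most $s(r-1)+1\le d$ dimensions, and (11) equals $r\le R$.
- If $r$ is not an integer, then $r=m/s$ and $d=m$. Use the pair $(m,1)$, for which (11) equals $\lceil m/s\rceil\le R$.

In the last two cases, (10) gives the stated inequality for small $\epsilon$. Finally, if $s=2$ and $r$ is not an integer, then $m$ is odd and $\lceil d/2\rceil\ge m/2$, which forces $d=m$. ■

Theorem 3 limits what can be proved by comparison with (2). The next theorem shows that no other polynomial-time method has a better worst-case factor, unless P = NP. Directed cycles have been used before to prove hardness of problems about vertices of polyhedra [5, 9]. Here we couple several copies of a circulation cone to obtain the exact gap.

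**Theorem 4** *Fix $s\ge1$, an admissible pair $(m,t)$, and a rational $\eta\in(0,1/2)$. Consider instances of (1) with rational data, with $K$ and $E$ given by (9), and with $m$ constraints that satisfy Assumption 3 and have $d\le m-t+1$. It is NP-hard to distinguish*
$$
v_{\rm ECP}\le-m+\eta\qquad\text{from}\qquad v_{\rm ECP}\ge-s-\eta .
$$

**Proof.** Fortune, Hopcroft and Wyllie [8] proved that it is NP-complete to decide whether a digraph has vertex-disjoint paths from $a_1$ to $a_1'$ and from $a_2$ to $a_2'$, for four given distinct vertices. Add arcs $e=(a_1',a_2)$ and $e'=(a_2',a_1)$, and call the resulting digraph $G$. The question becomes whether some simple directed cycle of $G$ contains both $e$ and $e'$.

Our variables are $x=(w,\phi,u)\in\mathbb R^n$. Here $w\in\mathbb R^m$, $u\in\mathbb R^{s+1}$, and $\phi$ consists of one vector $\phi^{kl}$, indexed by the arcs of $G$, for each pair $1\le k<l\le m$. Let $L^0$ be the subspace on which each $\phi^{kl}$ obeys flow conservation and
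$$
\phi^{kl}_e=w_k,\qquad\phi^{kl}_{e'}=w_l .
$$
Let $L:=\{x\in L^0:w\in W\}$. The variables $u$ are unconstrained, so $\dim L>s$. Put $\delta:=\eta/(mn)$ and $\epsilon:=\eta\delta/t$, define $K$ by (9), and consider
$$
\min\ -\mathbf 1^Tw\quad\text{s.t.}\quad w_k+\delta\,\mathbf 1^Tx\le1,\ \ k=1,\dots,m,\qquad x\in\operatorname{extr}K.\tag{12}
$$
This instance has polynomial size and satisfies Assumption 3. The block sums of its constraint functions agree on $L$, so $d\le m-t+1$.

*Case 1. Some simple cycle contains both $e$ and $e'$.* Let $x^\circ$ have $w=\mathbf 1$, $u=0$, and every $\phi^{kl}$ equal to the incidence vector of this cycle. A circulation supported on a simple cycle is constant along it. The coupling equations therefore force every vector of $L$ supported within the support of $x^\circ$ to be a multiple of $x^\circ$. Hence $f(x^\circ)=0$ and $g(x^\circ)<0$.

Let $y:=(0,0,\mathbf 1)$. Every $S$ with $\dim L_S\le s$ contains an index of $u$, so $g(x^\circ+y)\ge1-\epsilon\sqrt n>0$. By Lemma 3, $x^\circ+\theta y\in\operatorname{extr}K$ for some $\theta\in(0,1)$. Dividing this point by $1+\delta n$ makes it feasible. Therefore
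$$
v_{\rm ECP}\le-\frac m{1+\delta n}\le-m+\eta .
$$

*Case 2. No simple cycle contains both arcs.* Let $x$ be feasible for (12). Then $0\le w\le\mathbf 1$ and $\|x\|\le\mathbf 1^Tx\le1/\delta$. By Lemma 3, there is $S$ with $\dim L_S\le s$ and $\sum_{i\in S}x_i\le\epsilon/\delta$. It follows that $\dim L^0_S\le s+t-1$.

Write each $\phi^{kl}$ as a nonnegative combination of simple directed cycles. Fix $k$ with $w_k>0$. In each of the $m-1$ copies of $G$ involving $k$, the cycles through the arc that carries $w_k$ have total weight $w_k$, and they avoid the other special arc. Choosing one such cycle in each of these copies gives a 0–1 vector $p\in L^0$. Its $w$-part is the $k$th unit vector, and it vanishes on $u$ and on all other copies.

Let $P_k$ be the set of these vectors, with $P_k=\emptyset$ if $w_k=0$. Give $p\in P_k$ the weight $\lambda_p:=w_k\prod(\omega/w_k)$, where the product runs over the weights $\omega$ of the chosen cycles. No cycle in a copy serves two different indices $k$, so
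$$
\sum_{p\in P_k}\lambda_p=w_k,\qquad\sum_{k=1}^m\sum_{p\in P_k}\lambda_p\,p\le x\quad\text{componentwise}.\tag{13}
$$

Let $I$ be the set of $k$ for which some $p\in P_k$ vanishes on $S$. Such vectors, one for each $k\in I$, are linearly independent and lie in $L^0_S$. Thus $|I|\le s+t-1$. For $k\notin I$, every $p\in P_k$ has an entry 1 in $S$, so (13) yields
$$
\sum_{k\notin I}w_k\le\sum_{i\in S}x_i\le\epsilon/\delta .
$$
Lemma 4 now gives $\mathbf 1^Tw\le s+t\epsilon/\delta=s+\eta$. ■

With $t=1$, Theorem 4 shows that, for each fixed $m>s$, it is NP-hard to approximate $v_{\rm ECP}$ within any constant factor below $m/s$. With $t=s$, it shows the same for $\lceil d/s\rceil$ when the normals span at most $d$ dimensions, for each fixed $d>s$. By Lemma 3, the roundings of Theorems 1 and 2 take polynomially many arithmetic and square root operations on these same cones.

## 5 Further Extensions

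Suppose we add to both (1) and (2) the constraints
$$
\langle a^i,x\rangle\le\tilde h^i,\qquad i=1,\dots,\ell,\tag{14}
$$
where $\tilde h^i\ge0$ and the vectors $a^i\in\mathcal H$ are arbitrary. The numbers $m$ and $d$ still refer only to $b^1,\dots,b^m$. For the real semidefinite cone, He, Luo, Nie and Zhang [11] obtained the factor $O(\log m)$ for $\ell=1$ and showed that no finite factor exists for $\ell=2$. For general cones, each constraint in (14) uses up one unit of $s$.

**Theorem 5** *Under Assumptions 2($s$) and 3, if $\ell<s$, then the problems with (14) added satisfy $v_{\rm ECP}\le v_{\rm CP}/r$, where*
$$
r=\min\Big\{\max\Big\{1,\frac m{s-\ell}\Big\},\ \Big\lceil\frac d{s-\ell}\Big\rceil\Big\}.
$$
*As a bound in terms of $m$, $s$ and $\ell$, the first term is best possible. If $\ell\ge s$, no finite factor depending only on $m$, $s$ and $\ell$ exists.*

**Proof.** Let $\bar x$ be feasible for the relaxation, with $v=\langle b^0,\bar x\rangle<0$. Let $C$ be the subspace defined by
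$$
\langle a^i,x\rangle=\frac{\langle a^i,\bar x\rangle}{v}\,\langle b^0,x\rangle,\qquad i=1,\dots,\ell .
$$
Then $\bar x\in C$, and the pair $K\cap C$, $E\cap C$ satisfies Assumption 2($s-\ell$). Apply Theorems 1 and 2 to this pair, ignoring (14). Scale the better solution $x$ down so that $\langle b^0,x\rangle=v/r$. Since $x\in C$, we have $\langle a^i,x\rangle=\langle a^i,\bar x\rangle/r\le\tilde h^i$. This proves the bound.

For the other two statements, we may assume that $n:=m+\ell>s$, since otherwise $r=1$. Take (9) with $L=\mathbb R^n$ and $\epsilon=\delta^2$, and write $x=(w,u)\in\mathbb R^m\times\mathbb R^\ell$. Use the objective and constraints of (12), together with
$$
\mathbf 1^Tw-mu_i\le0,\qquad i=1,\dots,\ell .
$$
For small $\delta>0$, the point $\mathbf 1/(1+\delta n)$ is feasible for the relaxation, so $v_{\rm CP}\le-m/(1+\delta n)$.

Let $x\in\operatorname{extr}K$ be feasible. By Lemma 3, there is a set $S$ that omits at most $s$ indices and has $\sum_{i\in S}x_i\le\epsilon/\delta=\delta$. If $S$ contains an index of $u$, then $\mathbf 1^Tw\le m\delta$. Otherwise $\ell\le s$ and $S$ omits at most $s-\ell$ indices of $w$, so $\mathbf 1^Tw\le s-\ell+\delta$. Hence
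$$
v_{\rm ECP}\ge-\max\{s-\ell,0\}-m\delta .
$$
Letting $\delta\to0$ proves both statements. ■

For $s=2$, Corollary 1 and Theorem 3 determine the worst-case factor for (1) for all $m$, $d$ and $\operatorname{rank}K$. For $s\ge3$, they leave one case open, namely when the number $r$ in (6) is not an integer and $d<m$. The worst-case factor then lies between $\lfloor m/s\rfloor$ and $m/s$.

## References

[1] Bárány, I. and Karasev, R., Notes about the Carathéodory number, Discrete Comput. Geom., 48 (2012), 783–792.

[2] Barba, L., et al., Weight balancing on boundaries and skeletons, Proc. 30th Symposium on Computational Geometry, Kyoto, 2014.

[3] Barvinok, A. I., Problems of distance geometry and convex properties of quadratic maps, Discrete Comput. Geom., 13 (1995), 189–202.

[4] Beck, J. and Fiala, T., "Integer-making" theorems, Discrete Appl. Math., 3 (1981), 1–8.

[5] Boros, E., Elbassioni, K., Gurvich, V., and Tiwary, H. R., Characterization of the vertices and extreme directions of the negative cycles polyhedron and hardness of generating vertices of 0/1-polyhedra, arXiv:0801.3790, 2008.

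[6] Dobbins, M. G., A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces, Invent. Math., 199 (2015), 287–292.

[7] Dubins, L. E., On extreme points of convex sets, J. Math. Anal. Appl., 5 (1962), 237–244.

[8] Fortune, S., Hopcroft, J., and Wyllie, J., The directed subgraph homeomorphism problem, Theoret. Comput. Sci., 10 (1980), 111–121.

[9] Fukuda, K., Liebling, T. M., and Margot, F., Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron, Comput. Geom., 8 (1997), 1–12.

[10] Goemans, M. X. and Williamson, D. P., Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. Assoc. Comput. Mach., 42 (1995), 1115–1145.

[11] He, S., Luo, Z.-Q., Nie, J., and Zhang, S., Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization, SIAM J. Optim., 19 (2008), 503–523.

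[12] Huang, Y. and Zhang, S., Complex matrix decomposition and quadratic programming, Math. Oper. Res., 32 (2007), 758–768.

[13] Ito, M. and Lourenço, B. F., A bound on the Carathéodory number, Linear Algebra Appl., 532 (2017), 347–363.

[14] Nemirovski, A., Roos, C., and Terlaky, T., On maximization of quadratic form over intersection of ellipsoids with common center, Math. Program., 86 (1999), 463–473.

[15] Pataki, G., On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res., 23 (1998), 339–358.

[16] Sturm, J. F. and Zhang, S., On cones of nonnegative quadratic functions, Math. Oper. Res., 28 (2003), 246–267.

[17] Tseng, P., Approximation algorithms for conic programs with extreme ray constraints, extended abstract, Department of Mathematics, University of Washington, Seattle, March 2003.

[18] Wang, S. and Xia, Y., Uniform quadratic optimization and extensions, arXiv:1508.01000, 2015.

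[19] Xia, Y., Wang, S., and Xu, Z., An improved analysis of semidefinite approximation bound for nonconvex nonhomogeneous quadratic optimization with ellipsoid constraints, arXiv:1410.3571, 2014.

[20] Ye, Y., Semidefinite programming for global quadratic optimization, Report, Department of Management Sciences, University of Iowa, 2001.
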